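# Short Proofs of the Laws of Robustness for Random Features and Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bombari, Kiyani and Mondelli proved that a random features model which interpolates noisy labels is sensitive to adversarial perturbations, even when it has far more parameters than the universal law of robustness demands. Their argument lower bounds the spectra of two kernels, compares their inverses, and expands an "interaction matrix" entry by entry. We prove the same theorem, with the same assumptions and probability, without any of these steps. One trace computation and Weyl's inequality show that the map from labels to gradients has many large singular values, which the noise cannot avoid. The kernel is shown to be invertible by differentiating a linear relation three times. We also give a direct proof of the companion theorem for the neural tangent kernel (NTK), in which a short induction replaces an imported eigenvalue bound.

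## 1 Introduction

A network that fits its training set may still change its prediction under a small perturbation of the input. Bubeck and Sellke [BS21] related this weakness to model size: smooth interpolation of $N$ noisy samples in dimension $d$ needs of order $Nd$ parameters. Bombari, Kiyani and Mondelli [BKM23] then showed that this many parameters need not suffice. By their main theorem, the random features (RF) interpolator has sensitivity $\Omega(N^{1/6})$ whenever its activation has a linear component. The proof goes through three intermediate theorems and twenty-seven lemmas, which prompts the question:

> *How much must one know about the kernel to see that random features are not robust?*

It turns out to be enough to know that the kernel is invertible and to bound its second largest eigenvalue from above.

**Main contribution.** We reprove both results of [BKM23] at full strength.

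- For random features, we prove their Theorem 1, with the explicit rate $\min(\sqrt N, d/\sqrt N)$.
- For NTK regression, we prove their Theorem 5, including the eigenvalue bound that they take from [BAM22].

The RF proof rests on three observations.

- The map $A$ from labels to gradients satisfies $AK=\mathcal I$, where $K$ is the kernel and $\mathcal I$ is explicit. We count the large singular values of $A$ instead of estimating its norms. The mean of the features has rank one, so it costs a single singular value and the inverse kernel is never centered. No upper bound on $A$ is needed, and hence no quantitative lower bound on $K$.
- The only lower bound on $\mathcal I$ that we need concerns its trace against the data. Each term of this trace involves just two Gaussian variables.
- Third derivatives turn a linear relation among the features into one among the tensors $x_i^{\otimes3}$, which are nearly orthogonal.

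## 2 Related work

**Laws of robustness.** The law was conjectured for two-layer networks in [BLN21] and proved in a universal form in [BS21]; see [Shm26] for networks with unbounded weights. Dohmatob [Doh21] gave lower bounds for RF and NTK models in proportional and infinite-width regimes. The closest work is [BKM23], and we know of no other proof of its theorems. We keep three of its ideas: drawing the lower bound from the noise through the interaction matrix, splitting the neurons into blocks (its Lemma C.8), and bounding the NTK gradient by the chain rule (its Lemma D.3). None of its lemmas is assumed here.

**Random features (RF).** Invertibility of the kernel is usually deduced from a Hermite expansion and matrix concentration [NMM21, BKM23]. For positively homogeneous activations, Becchetti, Russo and Skorupinski [BRS26] instead show that a new neuron leaves any fixed hyperplane with a definite probability, and then reveal the neurons one at a time. We use the same scheme, with a different escape argument suited to smooth activations. Separating ridge functions by differentiation is a classical device [DS84].

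**Neural tangent kernel (NTK).** The bound of [BAM22], which covers deep networks and builds on [SJL19], combines three centering steps, the Hanson–Wright inequality and a restricted isometry theorem from [ALPT11]. We use Hanson–Wright in the same way. For two layers, we replace the centering by one projection, and the restricted isometry theorem by a version of the barrier method of Batson, Spielman and Srivastava [BSS12]. That method was applied to random matrices in [SV13].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$. The variables $\rho,\rho'$ are independent standard Gaussians. As in [BKM23], all statements concern sufficiently large sample size $N$, dimension $d$ and width $k$. The constants $c,C>0$ may change from line to line. They depend only on the activation and on the constants in the assumptions.

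**Sensitivity.** Let $X\in\mathbb R^{N\times d}$ have rows $x_1,\dots,x_N$, and let $Y\in\mathbb R^N$ be the labels. For a feature map $\Phi(\cdot)$, let $\Phi$ be the matrix with rows $\Phi(x_i)$, and set $K=\Phi\Phi^\top$. If $K$ is invertible, gradient descent on the square loss, started from the zero function, returns
$$f(z)=\Phi(z)^\top\Phi^\top K^{-1}Y.$$
The sensitivity of this model at $z$ is
$$\mathcal S(z)=\|z\|\,\|\nabla f(z)\|.$$

## 4 Main Result for Random Features

The RF feature map is $\Phi(x)=\phi(Vx)$, where $V\in\mathbb R^{k\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries. The labels are $Y=g(X)+\epsilon$, with an arbitrary function $g$ applied to each row. The noise $\epsilon$ is independent of all other variables. Its entries are independent, centered and sub-Gaussian, with a fixed variance $\varepsilon^2>0$. The following assumptions are those of [BKM23].

**Assumption 1 (Data distribution).** The $x_i$ are i.i.d. from a law $P_X$ and independent of the weights. A sample $x\sim P_X$ has $\|x\|=\sqrt d$ and $\mathbb Ex=0$. It is Lipschitz concentrated, meaning that $\mathbb P(|F(x)-\mathbb EF(x)|>t)\le2e^{-ct^2}$ for all $1$-Lipschitz $F$ and all $t>0$.

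**Assumption 2 (Activation function).** The function $\phi$ is non-linear (that is, not affine), and $\phi,\phi',\phi''$ are Lipschitz.

**Assumption 3 (Over-parameterization).** $N\log^3N=o(k)$ and $d\log^4d=o(k)$.

**Assumption 4 (High-dimensional data).** $N\log^3N=o(d^{3/2})$ and $\log^8k=o(d)$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $\mu:=\mathbb E\phi'(\rho)\neq0$. Let $z\sim P_X$ be an independent test point. With probability at least $1-e^{-c\log^2N}$ over $X,z,V,\epsilon$, the kernel is invertible and*
$$\mathcal S_{\rm RF}(z)\ \ge\ c\min\Big(\sqrt N,\frac d{\sqrt N}\Big)\ \ge\ cN^{1/6}.$$

The second inequality holds because $d\ge N^{2/3}$, and it gives Theorem 1 of [BKM23]. The rate $d/\sqrt N$ also appears within the proof given there.

### 4.1 Outline of the Argument of Theorem 1

Define
$$J=\operatorname{diag}(\phi'(Vz))\,V,\qquad \mathcal I=J^\top\Phi^\top\in\mathbb R^{d\times N},\qquad A=\mathcal IK^{-1},$$
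so that $\mathcal S_{\rm RF}(z)=\sqrt d\,\|AY\|$. Here $\mathcal I$ is the interaction matrix of [BKM23], without its centering. We use the scales
$$n=\min(N,d),\qquad m=\max(N,d),\qquad \tau=\frac{k\sqrt m}{d}.$$
The lemmas below hold under the hypotheses of Theorem 1. All proofs are given in Appendix C.

**Step 1. The kernel is invertible.**

**Lemma 4.1.** *With probability at least $1-e^{-c\log^2N}$, the matrix $\Phi$ has rank $N$.*

This step only ensures that $A$ is defined.

**Step 2. Four upper bounds and one trace.**

**Lemma 4.2.** *With probability at least $1-e^{-cd}$,*
$$\|X\|\le C\sqrt m,\qquad s_2(K)\le C\sqrt m\,\tau,\qquad s_1(\mathcal I)\le C\sqrt n\,\tau,\qquad s_2(\mathcal I)\le C\tau.$$

**Lemma 4.3.** *With probability at least $1-e^{-cd}$, we have $\operatorname{tr}(X\mathcal I)\ge\mu^2Nk/4$.*

The first lemma comes from the standard norm bound for matrices with sub-Gaussian rows. The second comes from Bernstein's inequality and the identity $\mathbb E[\rho\phi(\rho)]=\mu$.

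**Step 3. Counting singular values.** The trace bound forces the $n$ singular values of $\mathcal I$ to have average at least $c\tau$. The first one contributes little to this average, and the others are at most $C\tau$. A constant fraction of them must therefore be of order $\tau$. Weyl's inequality,
$$s_{r+1}(\mathcal I)=s_{r+1}(AK)\le s_r(A)\,s_2(K),$$
then gives $cn$ singular values of $A$ above $c/\sqrt m$. The noise has norm of order $\sqrt n$ in the corresponding directions, so $\|AY\|\ge c\sqrt{n/m}$.

## 5 Main Result for NTK Regression

Let $W\in\mathbb R^{k\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. The NTK model of [BKM23] linearizes the difference of two networks of width $k$, both initialized at $W$. It has $p=2kd$ parameters and feature map
$$\Phi(x)=[\psi(x),-\psi(x)],\qquad \psi(x)=x\otimes\phi'(Wx).$$

**Assumption 5 (Activation function).** The function $\phi$ is even and non-linear, and $\phi'$ is Lipschitz.

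**Assumption 6 (Scalings).** $N\log^4N=o(kd)$, $k=O(d)$ and $\|Y\|=O(\sqrt N)$.

**Theorem 2.** *Suppose that Assumptions 1, 5 and 6 hold. Let $z$, with $\|z\|=\sqrt d$, be fixed or independent of $(X,W)$. With probability at least $1-Ne^{-c\log^2k}-e^{-c\log^2N}$, the kernel is invertible and*
$$\mathcal S_{\rm NTK}(z)\le C\log k\,\Big(1+\sqrt{\frac Nk}\Big)\sqrt{\frac Nk}.$$
*For $N=O(k)$, the right side is $O(\log k\sqrt{Nd/p})$.*

This contains Theorem 5 of [BKM23], which assumes $N\log^8N=o(kd)$.

*Proof sketch.* The difficulty lies in the bound $\lambda_{\min}(K)\ge ckd$. After we project away the mean, each feature vector has length at least $c\sqrt{kd}$. Its coordinates along the singular vectors of the preceding ones are at most $\log^2N$. A deterministic induction turns these two facts into the eigenvalue bound, and the chain rule finishes the proof. Appendix D gives the details.

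## 6 Conclusions

The non-robustness of random features follows from a correlation between the interaction matrix and the data, together with upper bounds on singular values. The condition $\mathbb E\phi'(\rho)\ne0$ enters once, to make this correlation positive. The size of the smallest eigenvalue of the kernel matters only in the opposite direction, when one proves that a model is robust.

## A Additional Notations and Remarks

The sub-Gaussian norm of a vector is the supremum of those of its marginals in unit directions. The words "sub-Gaussian" and "sub-exponential", used alone, mean that the corresponding norm is at most $C$. By Assumption 1, $x\sim P_X$ is sub-Gaussian: for every fixed $y$,
$$\mathbb P(|x^\top y|>t\|y\|)\le2e^{-ct^2}.\tag{A.1}$$
We use the following general facts.

**(F1) Singular values** [HJ91, Chapter 3]. We have $s_{i+j-1}(MM')\le s_i(M)s_j(M')$ and $\operatorname{tr}(MM')\le\|M\|\sum_js_j(M')$. If $R$ has rank at most one, then $s_2(M)\le\|M-R\|$.

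**(F2) Bernstein's inequality** [Ver18, Theorem 2.8.1]. A sum of $k$ i.i.d. sub-exponential variables, each with mean at least a constant $a>0$, is at least $ak/2$ with probability at least $1-2e^{-ck}$.

**(F3) Hanson–Wright inequality.** Let $\xi$ be a centered vector that either has independent sub-Gaussian entries [RV13, Theorem 1.1] or is Lipschitz concentrated [Ada15, Theorem 2.3]. For every fixed matrix $M$ and $t>0$,
$$\mathbb P\big(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|\ge t\big)\le2\exp\Big(-c\min\Big(\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\Big)\Big).$$

**(F4) Zero sets** [EG92, Section 3.1.2]. A Lipschitz function on $\mathbb R^d$ is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set.

**(F5) Gaussian concentration** [Ver18, Theorem 5.2.2]. A standard Gaussian vector is Lipschitz concentrated.

## B Useful Lemmas

Both lemmas are standard; see [Ver18, Section 4.4] and [RV13].

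**Lemma B.1.** *Let $Z$ have at most $s$ rows and at most $s$ columns. Suppose that its rows are independent and centered, with sub-Gaussian norm at most $\kappa$. Then $\|Z\|\le C\kappa\sqrt s$ with probability at least $1-e^{-s}$.*

*Proof.* For fixed unit vectors $u,w$, independence shows that $u^\top Zw$ has sub-Gaussian norm at most $C\kappa$. Moreover, $\|Z\|\le2\max u^\top Zw$, where $u$ and $w$ range over $1/4$-nets of the unit spheres, each of size at most $9^s$. A union bound gives the claim. ∎

**Lemma B.2.** *For a fixed orthogonal projection $P$ of rank $r$ and a fixed $y\in\mathbb R^N$,*
$$\mathbb P\big(\|P(y+\epsilon)\|\le\varepsilon\sqrt r/2\big)\le2e^{-cr}.$$

*Proof.* If the event holds for both $\epsilon$ and an independent copy $\epsilon'$, then $\|P(\epsilon-\epsilon')\|^2\le\varepsilon^2r$. This quadratic form has mean $2\varepsilon^2r$. By (F3), the square of the probability in question is therefore at most $2e^{-cr}$. ∎

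## C Proofs for Random Features

### C.1 Invertibility of the Kernel

*Proof of Lemma 4.1.* By (A.1), with probability at least $1-N^2e^{-c\log^2N}$, we have $|x_i^\top x_j|\le\sqrt d\log N$ for all $i\ne j$. Fix such an $X$. The tensors $x_i^{\otimes3}$ have Gram matrix $((x_i^\top x_j)^3)_{ij}$. Its diagonal entries equal $d^3$, and its absolute off-diagonal row sums are at most $Nd^{3/2}\log^3N=o(d^3)$. The tensors are therefore linearly independent.

Let $q=\mathbb P(\phi'''(\rho)\ne0)$. If $q$ were zero, the Lipschitz function $\phi''$ would be constant. Then $\phi$ would be a Lipschitz polynomial, hence affine. So $q$ is a positive constant.

Fix $u\in\mathbb R^N\setminus\{0\}$ and set $F(v)=\sum_iu_i\phi(x_i^\top v)$. Apply (F4) to $F$, then to its first partial derivatives, and then to its second ones. At almost every $v$ with $F(v)=0$, we obtain
$$0=\nabla^3F(v)=\sum_{i=1}^Nu_i\,\phi'''(x_i^\top v)\,x_i^{\otimes3}.$$
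By linear independence, this forces $\phi'''(x_i^\top v)=0$ whenever $u_i\ne0$. For $v\sim\mathcal N(0,I/d)$, the variable $x_i^\top v$ is standard Gaussian, so $\mathbb P(F(v)=0)\le1-q$.

The columns of $\Phi$ are independent copies of $\phi(Xv)$, and we have shown that each leaves any fixed hyperplane $u^\perp$ with probability at least $q$. Reveal them in order. Until the rank reaches $N$, each column raises it with conditional probability at least $q$. Since $N\le qk/2$, (F2) gives
$$\mathbb P(\operatorname{rank}\Phi<N)\le\mathbb P(\operatorname{Bin}(k,q)<N)\le2e^{-ck}.\qquad∎$$

### C.2 Upper Bounds and the Trace

*Proof of Lemma 4.2.* The bound on $X$ is Lemma B.1 with $s=m$.

Split $V$ into $\lceil k/d\rceil\le2k/d$ blocks $V_b$ of at most $d$ rows. Split the columns of $\tilde\Phi=\Phi-\mathbb E_X\Phi$ into the corresponding blocks $\tilde\Phi_b$. Lemma B.1 with $s=d$ gives $\|V_b\|\le C$. Given such a $V_b$, the map $x\mapsto\phi(V_bx)$ is $C$-Lipschitz, so the rows of $\tilde\Phi_b$ are independent, centered and sub-Gaussian. Lemma B.1 with $s=m$ then gives $\|\tilde\Phi_b\|\le C\sqrt m$. The total failure probability is at most $(1+4k/d)e^{-d}\le e^{-d/2}$, because $\log k=o(d)$.

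Summing over the blocks, and using that $\mathbb E_X\Phi$ has identical rows, we get
$$\|V\|^2\le\sum_b\|V_b\|^2\le\frac{Ck}d,\qquad s_2(\Phi)^2\le\|\tilde\Phi\|^2\le\sum_b\|\tilde\Phi_b\|^2\le\frac{Ckm}d.$$
The second estimate is the claimed bound on $s_2(K)=s_2(\Phi)^2$. The first gives $\|J\|\le C\sqrt{k/d}$, since $\phi'$ is bounded. It also gives $\|\phi(Vx_i)\|\le|\phi(0)|\sqrt k+C\|Vx_i\|\le C\sqrt k$, so $s_1(\Phi)\le C\sqrt{Nk}$. The two bounds on $\mathcal I$ now follow from $s_j(\mathcal I)\le\|J\|s_j(\Phi)$ and $nm=Nd$. ∎

*Proof of Lemma 4.3.* If $v_1,\dots,v_k$ are the rows of $V$, then
$$(X\mathcal I)_{ii}=\sum_{l=1}^k(v_l^\top x_i)\,\phi(v_l^\top x_i)\,\phi'(v_l^\top z).$$
Given $X$ and $z$, the summands are i.i.d. They are sub-exponential, since their absolute values are at most $C(1+(v_l^\top x_i)^2)$. Their mean is $h(x_i^\top z/d)$, where
$$h(t)=\mathbb E\Big[\rho\,\phi(\rho)\,\phi'\big(t\rho+\sqrt{1-t^2}\,\rho'\big)\Big].$$
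The function $h$ is continuous by dominated convergence. Gaussian integration by parts gives $h(0)=\mathbb E[\rho\phi(\rho)]\,\mu=\mu^2$. Hence $h\ge\mu^2/2$ on an interval $[-\delta,\delta]$, where $\delta>0$ depends only on $\phi$.

By (A.1), all $|x_i^\top z|/d$ are at most $\delta$, except with probability $2Ne^{-cd}$. In that case, (F2) gives $(X\mathcal I)_{ii}\ge\mu^2k/4$ for all $i$, except with probability $2Ne^{-ck}$. Since $N\le d^{3/2}$ and $k\ge d$, the lemma follows. ∎

### C.3 Proof of Theorem 1

Fix $X,V,z$ for which the conclusions of Lemmas 4.1–4.3 hold. Note that $Nk=n\sqrt m\,\tau$. By (F1), there are constants $c_1,C_1>0$ such that, for every $1\le r<n$,
$$c_1n\tau\ \le\ \frac{\operatorname{tr}(X\mathcal I)}{\|X\|}\ \le\ \sum_{j=1}^ns_j(\mathcal I)\ \le\ C_1(\sqrt n+r)\,\tau+n\,s_{r+1}(\mathcal I).$$
We may assume $C_1\ge c_1$. Take $r=\lfloor c_1n/(4C_1)\rfloor$. For large $n$, the display gives $s_{r+1}(\mathcal I)\ge c_1\tau/2$. As $\mathcal I=AK$, (F1) yields
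$$s_r(A)\ \ge\ \frac{s_{r+1}(\mathcal I)}{s_2(K)}\ \ge\ \frac c{\sqrt m}.$$

Let $P$ project onto the span of the top $r$ right singular vectors of $A$. Neither $P$ nor $g(X)$ depends on $\epsilon$. By Lemma B.2, with probability at least $1-2e^{-cr}$ over $\epsilon$,
$$\mathcal S_{\rm RF}(z)=\sqrt d\,\|AY\|\ \ge\ \sqrt d\,s_r(A)\,\|PY\|\ \ge\ c\,\varepsilon\sqrt{\frac{dn}m}\ =\ c\,\varepsilon\min\Big(\sqrt N,\frac d{\sqrt N}\Big).$$
Finally, $d\ge n\ge N^{2/3}$, so the four failure probabilities add up to at most $e^{-c\log^2N}$. ∎

## D Proofs for NTK Regression

We treat $z$ as fixed, and write $b(x)=\phi'(Wx)$ and $\nu=\mathbb E_xb(x)$. By Assumption 5, $\phi'$ is odd, continuous and not identically zero.

**Lemma D.1.** *With probability at least $1-3e^{-k}$, we have $\|W\|\le C$, $\|b(z)\|\le C\sqrt k$ and $\|\nu\|\le C$.*

*Proof.* The entries of $b(z)$ are independent copies of $\phi'(\rho)$, so they are centered and sub-Gaussian. The entries of $\nu$ are the values of $\eta(w)=\mathbb E_x\phi'(w^\top x)$ at the rows of $W$. The function $\eta$ is odd, and it is $C$-Lipschitz by (A.1). By (F5), these entries are centered with sub-Gaussian norm at most $C/\sqrt d$. Apply Lemma B.1 to these two vectors with $s=k$, and to $W$ with $s=\max(k,d)$, and use $k=O(d)$. ∎

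Call such a $W$ *good*. For a fixed good $W$, the vector $(x,b(x)-\nu)$ is centered and Lipschitz concentrated, and $b(x)$ is sub-Gaussian.

**Lemma D.2.** *Let $D,\ell>0$ satisfy $9N\ell\le D$, and let $y_1,\dots,y_N$ be vectors with $\|y_i\|^2\ge D$. Let $Z_i$ have rows $y_1,\dots,y_i$, and fix a compact singular value decomposition of each $Z_i$. Suppose that $(u^\top y_i)^2\le\ell$ for every $i$ and every right singular vector $u$ of $Z_{i-1}$. Then $\lambda_{\min}(Z_NZ_N^\top)\ge2D/9$.*

*Proof.* Set $G_i=Z_iZ_i^\top$ and $\lambda_i=D/3-i\ell\in[2D/9,D/3]$. We show by induction that
$$G_i\succ\lambda_iI\qquad\text{and}\qquad U_i:=\operatorname{tr}\big[(G_i-\lambda_iI)^{-1}\big]\le6i/D.$$
The case $i=0$ is empty, with $U_0=0$.

For the inductive step, let $R=(G_{i-1}-\lambda_iI)^{-1}\succ0$. Apply the inequality $\frac1{a+\ell}+\frac\ell{(a+\ell)^2}\le\frac1a$ to the eigenvalues $a>0$ of $G_{i-1}-\lambda_{i-1}I$. This gives
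$$\operatorname{tr}R+\ell\operatorname{tr}R^2\le U_{i-1}\le6N/D.\tag{D.1}$$
Let $t=Z_{i-1}y_i$. Expanding in singular vectors, the hypothesis gives $t^\top R^jt\le\ell\operatorname{tr}(G_{i-1}R^j)$ for $j=1,2$. Since $G_{i-1}R=I+\lambda_iR$, we obtain from (D.1)
$$t^\top Rt\le\ell(N+\lambda_i\operatorname{tr}R)\le3N\ell\le\frac D3,$$
$$t^\top R^2t\le\ell(\operatorname{tr}R+\lambda_i\operatorname{tr}R^2)\le1+\frac{D\ell}3\operatorname{tr}R^2.$$
The Schur complement of $G_{i-1}-\lambda_iI$ in $G_i-\lambda_iI$ is $\gamma=\|y_i\|^2-\lambda_i-t^\top Rt\ge D/3$. Hence $G_i\succ\lambda_iI$. Block inversion and (D.1) then give
$$U_i=\operatorname{tr}R+\frac{1+t^\top R^2t}\gamma\le\operatorname{tr}R+\ell\operatorname{tr}R^2+\frac6D\le U_{i-1}+\frac6D.\qquad∎$$

**Lemma D.3.** *With probability at least $1-CNe^{-ck}-e^{-c\log^2N}$, we have $\lambda_{\min}(K)\ge ckd$.*

*Proof.* Fix a good $W$, and let $\bar\psi=\mathbb E_x\psi(x)$. This vector lists the entries of $\mathbb E_x[x\,b(x)^\top]$. That matrix has $k$ columns, and its operator norm is at most $C$ by Cauchy–Schwarz, as $x$ and $b(x)$ are sub-Gaussian. Thus $\|\bar\psi\|\le C\sqrt k$.

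Reshape a fixed unit vector $u\in\mathbb R^{dk}$ into a $d\times k$ matrix $M$, so that $\|M\|_F=1$ and
$$u^\top\psi(x)=x^\top M(b(x)-\nu)+x^\top M\nu.$$
Applying (F3) to the first term and (A.1) to the second, we get
$$\mathbb P_x\big(|u^\top(\psi(x)-\bar\psi)|>\log^2N\big)\le4e^{-c\log^2N}.\tag{D.2}$$

Choose a unit vector $u_0$ with $\bar\psi=\|\bar\psi\|u_0$, and set $y_i=(I-u_0u_0^\top)\psi(x_i)$. In the notation of Lemma D.2, $K\succeq2Z_NZ_N^\top$. Each right singular vector $u$ of $Z_{i-1}$ is independent of $x_i$ and orthogonal to $u_0$, so $u^\top y_i=u^\top(\psi(x_i)-\bar\psi)$. Apply (D.2) to these vectors and to $u_0$. Except with probability $4N^2e^{-c\log^2N}$, for all $i$ and all such $u$,
$$(u^\top y_i)^2\le\log^4N,\qquad \|y_i\|\ge\|\psi(x_i)\|-C\sqrt k-\log^2N.$$

Now let $W$ be random again. Given $x_i$, the vector $Wx_i$ is standard Gaussian. Hence (F2) gives $\|\psi(x_i)\|^2=d\|b(x_i)\|^2\ge ckd$ for all $i$, except with probability $2Ne^{-ck}$. On the intersection of these events, Assumption 6 lets us apply Lemma D.2 with $\ell=\log^4N$ and $D=ckd$. ∎

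### D.1 Proof of Theorem 2

Let $B$ have rows $b(x_i)$, and set $\alpha=2K^{-1}Y$. By Lemma D.3, $\|\alpha\|\le C\sqrt N/(kd)$. The model is $f(z)=\sum_i\alpha_i\,(x_i^\top z)\,b(x_i)^\top b(z)$. Almost surely, $\phi'$ is differentiable at every entry of $Wz$, and then
$$\nabla f(z)=X^\top\operatorname{diag}(Bb(z))\,\alpha+W^\top\operatorname{diag}(\phi''(Wz))\,B^\top\operatorname{diag}(Xz)\,\alpha.$$

Fix a good $W$. Lemma B.1 gives, except with probability $2e^{-N}$,
$$\|X\|\le C\sqrt{N+d},\qquad \|B\|\le\|B-\mathbb E_XB\|+\sqrt N\|\nu\|\le C\sqrt{N+k}.$$
Since $x$ and $b(x)$ are sub-Gaussian, a union bound gives, except with probability $4Ne^{-c\log^2k}$,
$$\|Xz\|_\infty\le\sqrt d\log k,\qquad \|Bb(z)\|_\infty\le\sqrt k\log k.$$
As $\phi''$ is bounded and $k=O(d)$, we conclude that
$$\mathcal S_{\rm NTK}(z)\le C\sqrt d\,\log k\,\Big(\sqrt{k(N+d)}+\sqrt{d(N+k)}\Big)\frac{\sqrt N}{kd}\le C\log k\,\frac{\sqrt{N(N+k)}}k.$$
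This is the stated bound. After decreasing $c$, the failure probabilities add up to at most $Ne^{-c\log^2k}+e^{-c\log^2N}$. ∎
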